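# ON THE EXACT RATE OF NEWTON'S METHOD FOR AUTONOMOUS BOUNDARY VALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

For the problem $x''+f(x)=0$, $x(0)=x(1)=0$, with $f'$ Hölder continuous of exponent $p$, the general theory gives Newton's method the order $1+p$. We show that near a nonzero, nondegenerate solution the order is at least $\min\{2,\,p+3/2\}$, with a logarithmic factor at $p=1/2$. For each $0<p\le1$ an example attains this rate. For the difference scheme of mesh width $h$, the bound after one step from an error $r$ acquires the term $r\min\{r,h\}^p$. For each $0<p<1$ we construct a single $f$ which attains this term on infinitely many meshes.

## 1. INTRODUCTION

We study the boundary value problem

$$x''+f(x)=0,\qquad x(0)=x(1)=0,\tag{1}$$

where $f\in C^1(\mathbb R)$ and, for some $p\in[0,1]$, an inequality

$$|f'(a)-f'(b)|\le c|a-b|^p\tag{2}$$

holds on each bounded set. For $p=0$ this is no restriction on $f$. We also study the difference equations

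$$h^{-2}\bigl(x(t_{i-1})-2x(t_i)+x(t_{i+1})\bigr)+f(x(t_i))=0,\qquad 0<i<N,\tag{3}$$

with $h=1/N$, $t_i=ih$ and the same boundary values.

Potra and Pták [10] measure convergence by a function $\omega$, which bounds the next error or step in terms of the present one. Argyros [2] carried their method over to operators with Hölder continuous derivative. He used the rate $\omega(r)=r^{1+p}$ and took the discretisation of $x''+x^{1+p}=0$ as his main application. The order $1+p$ is already in Keller [9]. Later work, such as [4, 5, 6, 8], enlarges the set of admissible starting points and retains this order, which is optimal for general operators. We know of no better order for the class (1), (2).

Here we determine how far the rate $r^{1+p}$ can be improved on this class. For $0<r\le1$ and $h>0$ put

$$\mu(r)=\begin{cases}r^{p+1/2},&p<1/2,\\ r\,(1+\log(1/r)),&p=1/2,\\ r,&p>1/2,\end{cases}\qquad
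\begin{aligned}\omega_0(r)&=r\mu(r),\\ \omega_h(r)&=r\mu(r)+r\min\{r,h\}^p.\end{aligned}\tag{4}$$

For nonzero, nondegenerate solutions, and up to constant factors, we prove the following:

- (i) in the Lipschitz norm, Newton's method converges locally at the rate $\omega_0$ for (1) and, if $p>0$, at the rate $\omega_h$ for (3), uniformly for small $h$;
- (ii) for $0<p\le1$ there is an equation on which every nonconstant Newton sequence starting near the solution has exactly the rate $\omega_0$;
- (iii) for $0<p<1$ there is an equation on which the second term of $\omega_h$ is attained, for all small $r$, on infinitely many meshes.

Thus $f\in C^1$ already gives the order $3/2$ for (1). Condition (2) guarantees a quadratic error bound for (1) precisely when $p>1/2$, and for (3) only when $p=1$. In the Lipschitz case, by contrast, the continuous and discrete iterations have the same order, as in the mesh-independence principle of [1].

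Three earlier ideas are related to the proof of (i). Composition with a function whose derivative does not vanish improves differentiability in integral norms; this is used for delay equations in [3, 7]. Ulbrich [12] obtains orders of convergence for semismooth Newton methods from the measure of the set where the solution is close to a point of nonsmoothness. Finally, the time map of (1), for which see [11], is an Abel integral, and this suggests a gain of half a derivative. Under (2), $f'$ may be nowhere differentiable, so we must use cancellation as well as the smallness of an exceptional set.

The last section returns to the equation of [2] and extends the bound $\omega_0$ to elliptic problems.

## 2. PRELIMINARIES

Let $E$ be the space of Lipschitz functions on $[0,1]$ which vanish at both ends, with $\|x\|=\operatorname{ess\,sup}|x'|$. We write $|x|_\infty$ for the maximum norm, so that $|x|_\infty\le\|x\|$. For $h>0$, let $E_h\subset E$ consist of the piecewise linear functions with nodes $t_i$. The value $h=0$ refers to (1). The letters $C$ and $k$ denote positive constants, which may change from line to line but do not depend on $h$, $r$ or the iterates.

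Let $\nu_0$ be Lebesgue measure, and let $\nu_h$ give mass $h$ to each interior node. Set

$$\Gamma(t,s)=\min\{t,s\}\,(1-\max\{t,s\}),\qquad (G_h\varphi)(t)=\int\Gamma(t,s)\varphi(s)\,d\nu_h(s).$$

Then $G_0$ inverts $-d^2/dt^2$. For $h>0$, $G_h\varphi$ is the element of $E_h$ whose nodal values solve $h^{-2}Hy=\varphi$, where $H=\operatorname{tridiag}(-1,2,-1)$. Hence (1) and (3) both read $F_h(x)=0$, where

$$F_h(x)=x-G_hf(x),\qquad F_h'(x)z=z-G_h(f'(x)z).$$

Each $F_h$ is continuously differentiable on $E$. Newton's method for (1) or (3) is

$$x_{n+1}=P_h(x_n),\qquad P_h(x)=x-F_h'(x)^{-1}F_h(x).\tag{5}$$

The derivative of $G_h\varphi$ has mean zero, and its increment across an interval $I$ is $-\int_I\varphi\,d\nu_h$. Therefore

$$\|G_h\varphi\|\le\sup_I\Bigl|\int_I\varphi\,d\nu_h\Bigr|\le|\varphi|_\infty .\tag{6}$$

The first inequality also holds for $G_h-G_0$ and $\nu_h-\nu_0$.

If $F_h(u_h)=0$, then

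$$F_h'(x)\bigl(P_h(x)-u_h\bigr)=G_hR(x),\qquad R(x)=f(x)-f(u_h)-f'(x)(x-u_h).\tag{7}$$

Since $\Gamma$ is symmetric and $G_h1=t(1-t)/2$ on the support of $\nu_h$, we obtain

$$\Bigl|\int t(1-t)R(x)\,d\nu_h\Bigr|\le2|G_hR(x)|_\infty\le2\bigl(1+|f'(x)|_\infty\bigr)\,|P_h(x)-u_h|_\infty .\tag{8}$$

DEFINITION 1: A solution $u$ of (1) is *regular* if $u\not\equiv0$ and if $u$ is nondegenerate, that is, the problem $z''+f'(u)z=0$, $z(0)=z(1)=0$, has only the zero solution.

At a regular solution $F_0'(u)$ is invertible, by the Fredholm alternative. The gain over $1+p$ comes from the following estimate.

LEMMA 1. *Let $J$ be a compact interval of length at most $1$, and let $u\in C^2(J)$ satisfy $|u|,|u'|,|u''|\le K$. Suppose that for some $\kappa>0$ either $|u'|\ge\kappa$ on $J$ or $|u''|\ge\kappa$ on $J$. If $e$ and $w$ are absolutely continuous and $|e|\le r\le1$, then*

$$\Bigl|\int_J\bigl(f'(u+e)-f'(u)\bigr)w\Bigr|\le C\mu(r)\Bigl(\max_J|w|+\int_J|w'|+\frac1r\int_J|e'w|\Bigr),$$

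*where $C$ depends only on $f$, $p$, $\kappa$ and $K$.*

PROOF: For a constant $\beta$ put $g(y)=f(y)-\beta y$ and $D=g(u+e)-g(u)$. Then

$$D'=\bigl(f'(u+e)-f'(u)\bigr)u'+g'(u+e)e'.$$

On a closed subinterval $I$ where $u'\ne0$, integration by parts gives

$$\int_I\bigl(f'(u+e)-f'(u)\bigr)w=\Bigl[\frac{Dw}{u'}\Bigr]_{\partial I}-\int_I\frac{Dw'}{u'}+\int_I\frac{Dwu''}{u'^2}-\int_I\frac{g'(u+e)e'w}{u'}.\tag{9}$$

If $|u'|\ge\kappa$, take $\beta=0$ and $I=J$. The claim follows from $|D|\le Cr$, $|g'(u+e)|\le C$ and $r\le\mu(r)$.

Suppose that $|u''|\ge\kappa$, and let $\tau\in J$ minimise $\sigma=|u'|$. The function $\sigma$ increases away from $\tau$, and $\sigma(t)\ge\kappa|t-\tau|$. Hence $|u(t)-u(\tau)|\le\sigma(t)^2/\kappa$. Take $\beta=f'(u(\tau))$.

The set where $\sigma<\sqrt r$ has length at most $2\sqrt r/\kappa$. By (2) it contributes at most $Cr^{p+1/2}\max|w|\le C\mu(r)\max|w|$.

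The rest of $J$ consists of at most two intervals. There every $y$ between $u$ and $u+e$ satisfies $|y-u(\tau)|\le(1+1/\kappa)\sigma^2$, so that

$$|g'(y)|\le C\sigma^{2p},\qquad |D|\le Cr\sigma^{2p}.$$

For $\sqrt r\le\sigma\le K$ we have $r\sigma^{2p-1}\le C\mu(r)$. This bounds the first, second and fourth terms of (9) as required. Since $|u''|=|\sigma'|$, the third term is at most

$$Cr\max|w|\int_{\sqrt r}^K\sigma^{2p-2}\,d\sigma\le C\mu(r)\max|w|.\qquad\blacksquare$$

The next lemma is a centred condition like (18) of [2]. Its centre is the solution, and its exponent is larger than $p$ when $p<1$.

LEMMA 2. *If $u\not\equiv0$ solves (1) and $\|x-u\|\le r\le1$, then*

$$\|F_0'(x)-F_0'(u)\|\le C\mu(r).$$

PROOF: The functions $u'$ and $u''=-f(u)$ have no common zero. Otherwise uniqueness for the initial value problem would make $u$ constant, and hence zero. So $[0,1]$ is a finite union of intervals of the two kinds in Lemma 1, and their subintervals are of the same kinds. For $\|z\|\le1$, apply that lemma with $e=x-u$ and $w=z$, and then use (6). ∎

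LEMMA 3. *Let $u$ be regular. There are $\rho_0\in(0,1/4)$ and $h_0>0$ with the following property. Let $h=0$, or let $p>0$ and $0<h\le h_0$. Then $F_h$ has exactly one zero $u_h$ in the ball $\|x-u\|\le2\rho_0$, and $\|u_h-u\|\le\min\{Ch,\rho_0\}$. On this ball $\|F_h'(x)^{-1}\|\le C$ and, for $p>0$,*

$$\|F_h'(x)-F_h'(y)\|\le C\|x-y\|^p,\qquad\|F_h'(x)-F_0'(x)\|\le Ch^p.\tag{10}$$

PROOF: The first bound in (10) follows from (2) and (6). For $\|z\|\le1$, the function $f'(x)z$ has bounded $p$-Hölder norm. Its integrals over an interval with respect to $\nu_h$ and $\nu_0$ therefore differ by at most $Ch^p$, which gives the second bound. Since $f(u)$ is Lipschitz, we get $\|F_h(u)\|\le Ch$ in the same way.

For small $\rho_0$ and $h_0$ we now have $\|I-F_0'(u)^{-1}F_h'(x)\|\le1/2$ on the ball. This bounds the inverses. After decreasing $h_0$, the map $x\mapsto x-F_0'(u)^{-1}F_h(x)$ is a contraction of the ball into itself, and its fixed point lies within $\min\{Ch,\rho_0\}$ of $u$. ∎

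## 3. MAIN RESULTS

THEOREM 1. *Assume (2), and let $u$ be a regular solution of (1). Let $h=0$, or let $p>0$ and $0<h\le h_0$. There are $r_0>0$ and $C_0$, independent of $h$, such that*

$$\|P_h(x)-u_h\|\le C_0\,\omega_h(r)\le r/2\qquad\text{whenever }\|x-u_h\|\le r\le r_0.\tag{11}$$

*Consequently (5) converges to $u_h$ if $\|x_0-u_h\|\le r_0$, with the a priori and a posteriori estimates*

$$\|x_n-u_h\|\le(C_0\omega_h)^{(n)}(r_0),\qquad\|x_n-u_h\|\le4C_0\,\omega_h(\|x_n-x_{n-1}\|).$$

*Here the superscript denotes $n$-fold composition, and $\omega_h(0)=0$.*

PROOF: Let $x$ and $y$ lie within $r\le\rho_0$ of $u_h$. We claim that

$$\|F_h'(x)-F_h'(y)\|\le C\omega_h(r)/r.$$

For $h=0$ this follows from Lemma 2, and for $r\le h$ from the first bound in (10). If $0<h<r$, then $x$ and $y$ lie within $Cr$ of $u$. Since $\mu(r)/r$ is nonincreasing, Lemma 2 and the second bound in (10) give the estimate $C\mu(r)+Ch^p$. This proves the claim.

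With $e=x-u_h$, the first inequality in (11) now follows from

$$P_h(x)-u_h=F_h'(x)^{-1}\int_0^1\bigl(F_h'(x)-F_h'(u_h+\theta e)\bigr)e\,d\theta .$$

The second holds for small $r_0$, because $\omega_h(r)/r\to0$ uniformly in $h$. Induction gives the a priori estimate. For the other, use $\|x_{n-1}-u_h\|\le2\|x_n-x_{n-1}\|$ and $\omega_h(2r)\le4\omega_h(r)$. ∎

It is enough for $x_0$ to be close to $u_h$ in the maximum norm, which is the norm used in [2]. Indeed, (6) and (7) then give $\|x_1-u_h\|\le C|x_0-u_h|_\infty^{1+p}$.

We now show that neither term of $\omega_h$ can be reduced. For the first term, we place a singularity of $f''$ at the maximum value of the solution.

THEOREM 2. *Let $0<p\le1$. There is $\lambda>0$ such that (1), with*

$$f(y)=\lambda\bigl(4-3y-|1-y|^{1+p}\bigr),$$

*has a regular solution $u$ with the following properties, provided $r_0$ and $h_0$ are small.*

(a) *Every Newton sequence for (1) with $0<\|x_0-u\|\le r_0$ satisfies*

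$$0<k\,\omega_0(\|x_n-u\|)\le|x_{n+1}-u|_\infty\le\|x_{n+1}-u\|\le C\omega_0(\|x_n-u\|),\qquad n\ge2.$$

(b) *If $0<h\le h_0$ and $h\le r\le r_0$, there is $x\in E_h$ with $\|x-u_h\|\le r$ and $|P_h(x)-u_h|_\infty\ge k\,\omega_0(r)$. For $p=1$ the condition $h\le r$ may be omitted.*

PROOF: The function $\psi(y)=4-3y-|1-y|^{1+p}$ is strictly concave and satisfies (2). It decreases on $[-1/2,\infty)$, and $\psi\ge1$ on $[0,1]$. The solution of $U''+\psi(U)=0$, $U(0)=1$, $U'(0)=0$, is therefore even and has a first positive zero $T$. Put $\lambda=4T^2$ and $u(t)=U(T(2t-1))$. Then $u$ solves (1), and it is regular because $f'(u)\le0$. Moreover,

$$0\le1-u(t)\le C(t-\tfrac12)^2.$$

The remainder in (7) is

$$R(x)=\lambda p(1+p)\int_{u_h}^{x}(y-u_h)\,|1-y|^{p-1}\,dy.$$

It is positive wherever $x\ne u_h$, and it increases with $x$ for $x\ge u_h$. Suppose that $h\le a\le r_0$ and $ka\le x-u_h\le a$ on $[\frac14,\frac34]$. Since $|u_h-u|_\infty\le Ch$, we have $|1-y|\le C((t-\frac12)^2+a)$ in the last integral. Hence

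$$\int_{[1/4,3/4]}R(x)\,d\nu_h\ge ka^2\int_0^{1/4}(s^2+a)^{p-1}\,ds\ge k\,\omega_0(a).\tag{12}$$

For $h>0$ we have used that $s^2+a$ changes by a bounded factor when $s$ moves by $h\le a$. For $p=1$ the factor $|1-y|^{p-1}$ is constant, and $h\le a$ is not needed.

To prove (b), let $x-u_h$ interpolate $rt(1-t)$ at the nodes, and combine (12) with (8).

To prove (a), put $e_n=x_n-u$ and $a_n=|e_n|_\infty$. By Theorem 1 the iterates stay near $u$, so $-Q\le f'(x_n)\le0$ for a constant $Q>0$. By (7),

$$-e_{n+1}''-f'(x_n)e_{n+1}=R(x_n).$$

The maximum principle shows inductively that $e_{n+1}>0$ on $(0,1)$. Thus $S=-e_{n+1}''+Qe_{n+1}$ satisfies $S\ge R(x_n)\ge0$.

The Green function of $-d^2/dt^2+Q$ lies between $k\Gamma$ and $\Gamma$. Also $\Gamma(t,s)\le s(1-s)$ for all $t$, and $\Gamma(t,s)\ge s(1-s)/4$ for $t\in[\frac14,\frac34]$. Consequently

$$\min_{[1/4,3/4]}e_{n+1}\ge k\int_0^1s(1-s)S(s)\,ds\ge k\max\Bigl\{a_{n+1},\int_{1/4}^{3/4}R(x_n)\Bigr\}.\tag{13}$$

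So (12) applies to $x_n$ with $a=a_n$ for every $n\ge1$, and (13) gives $a_{n+1}\ge k\,\omega_0(a_n)$.

It remains to compare the two norms. For $n\ge1$,

$$0\le R(x_n)\le R(u+a_n)=a_n\int_0^1\bigl(f'(u+\theta a_n)-f'(u+a_n)\bigr)\,d\theta .$$

Apply Lemma 1 on the intervals used in Lemma 2, with constant $e$ and $w=1$. This gives $\int_0^1R(x_n)\le C\omega_0(a_n)$. By (6) and (7),

$$\|e_{n+1}\|\le C\omega_0(a_n)\le Ca_{n+1}.$$

Thus $a_n\ge k\|e_n\|$ for $n\ge2$, and the lower bound in (a) follows. The upper bound is Theorem 1. ∎

For the second term of $\omega_h$, we make $f'$ oscillate in step with the nodal values of the discrete solution. This destroys the cancellation used in Lemma 1.

THEOREM 3. *Let $0<p<1$. There are a function $f$ satisfying (2), for which (1) has a regular solution, and mesh widths $h_1>h_2>\cdots\to0$, such that the following hold for every $h=h_j$.*

(a) *For $0<r\le r_1$ there is $x\in E_h$ with*

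$$\|x-u_h\|\le r,\qquad|P_h(x)-u_h|_\infty\ge k\,r\min\{r,h\}^p.$$

(b) *There are Newton sequences for (3) which converge to $u_h$ and for which $|x_{n+1}-u_h|_\infty/|x_n-u_h|_\infty^{1+p}$ stays between two positive numbers, possibly depending on $h$.*

*The constants $c$, $k$, $r_1$ depend only on $p$, and any sufficiently small mesh width may be prescribed as $h_1$.*

PROOF: Fix $\chi\in C^1[0,1]\cap C^2(0,1]$ with $\chi(\theta)=-\theta^{1+p}$ on $[0,\frac12]$ and $\chi=0$ near $1$. The constants $C$ and $k$ below depend only on $p$ and $\chi$. A small number $\varepsilon>0$ will be fixed in terms of them.

*Step 1: the construction.* Call $f\in C^1(\mathbb R)$ admissible if $|f-2|\le1$ and $|f'|\le1$. Since $|G_h\varphi|_\infty\le|\varphi|_\infty/8$, for such $f$ each $F_h$ has exactly one zero $u_h$, each $F_h'(x)$ is invertible, and the solution of (1) is regular.

By uniqueness, $u_h$ is symmetric about $\frac12$. Its second difference quotients lie in $[-3,-1]$. So its slope on a cell $[t_i,t_{i+1}]$ with midpoint $t\le\frac12$ lies between $\frac12-t$ and $3(\frac12-t)$. In particular, for $0<h\le1/12$,

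$$\tfrac1{24}\le u_h'\le\tfrac32\quad\text{on }[0,\tfrac5{12}].\tag{14}$$

Start with $f_0=2$ and $V_1=\emptyset$. Given an admissible $f_{j-1}$ and a finite set $V_j$, choose a mesh width $h_j$ with

$$h_j^{p/2}+j\,h_j^{(1-p)/2}+(\#V_j)\,h_j^{1/2}\le\varepsilon2^{-j},\qquad h_j\le h_{j-1}^2\quad(j\ge2).\tag{15}$$

Let $v_j$ solve (3) for $f_{j-1}$ on this mesh. Let $V_{j+1}$ consist of $V_j$ and the nodal values of $v_j$.

Call a cell *active* if it lies in $[\frac16,\frac14]$ and its image under $v_j$ has distance at least $\sqrt{h_j}$ from $V_j$. On the image $[b,b+\ell]$ of each active cell put

$$g_j(y)=\ell^{1+p}\chi\bigl((y-b)/\ell\bigr).$$

Put $g_j=0$ elsewhere, and $f_j=f_{j-1}+g_j$. By (14), $kh_j\le\ell\le Ch_j$. The function $g_j$ is of class $C^1$, vanishes on $V_{j+1}$, and is of class $C^2$ off $V_{j+1}$. Its derivative has $p$-Hölder constant at most $C$, and

$$|g_j|+|g_j'|\le Ch_j^p,\qquad|g_j''(y)|\le C\operatorname{dist}(y,V_{j+1})^{p-1}.\tag{16}$$

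For small $\varepsilon$, all the $f_j$ and their limit $f=2+\sum g_j$ are therefore admissible. Since $f=f_{j-1}$ on $V_{j+1}$, the discrete solution for $f$ on the mesh $h_j$ is exactly $v_j$.

*Step 2: the Hölder condition.* Let $I$ be an interval with $|I|\le2h_j$ which contains a point at distance at least $\sqrt{h_j}$ from $V_j$. Then all of $I$ has distance at least $\sqrt{h_j}/2$ from $V_j$. By (15) and (16),

$$\operatorname{osc}_If_{j-1}'\le Cj\,h_j^{(p-1)/2}|I|\le C\varepsilon|I|^p.\tag{17}$$

Now let $I$ be any bounded interval. The terms $g_l$ with $h_l\le|I|$ contribute at most $C\sum_{h_l\le |I|}h_l^p\le C|I|^p$ to $\operatorname{osc}_If'$. Among the finitely many other terms, let $g_j$ be the last which does not vanish identically on $I$, if there is one. It contributes at most $C|I|^p$, and (17) applies to the sum of its predecessors. Thus $f$ satisfies (2) with $c\le C$. The same argument applies to every $f_j$.

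*Step 3: two starting points.* Fix $j$, and write $h=h_j$ and $v=v_j$. Put $\eta(t)=\max\{0,\min\{8t,1,3-8t\}\}$. For $0\le\rho\le1/24$ define $x^\rho\in E_h$ by

$$x^\rho(t_i)=v(t_i)+\eta(t_i)\bigl(v(t_i+\rho)-v(t_i)\bigr)\quad\text{if }t_i<\tfrac38,$$

and by $x^\rho(t_i)=v(t_i)$ otherwise. The increment $v(t_i+\rho)-v(t_i)$ is at most $3\rho/2$. Since $|v'(t+h)-v'(t)|\le3h$, it changes by at most $3h\rho$ from one node to the next. Hence $\|x^\rho-v\|\le C_1\rho$ with an absolute constant $C_1$.

Given $r\le r_1$, put $\bar\rho=r/C_1$. If $\bar\rho\le h/2$, set $m=0$ and $\theta=\bar\rho/h$. Otherwise set $\theta=\frac12$, and let $m$ be the largest integer with $(m+\frac12)h\le\bar\rho$. Put

$$\rho=(m+\theta)h\in[\bar\rho/3,\bar\rho],\qquad\delta=\theta h=\min\{\bar\rho,h/2\}.$$

We show that one of $x^{mh}$ and $x^\rho$ satisfies (a). By (14), we may take $r_1$ so small that $\bar\rho\le1/24$ and that $x^{mh}$ has slope at least $1/48$ on $[0,\frac38]$.

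Both remainders (7) vanish at the nodes $t_i\ge\frac38$. At the other nodes write $y_i=x^{mh}(t_i)$, $z_i=x^\rho(t_i)$ and $I_i=[y_i,z_i]$. Then $v(t_i)\le y_i\le z_i$ and $|I_i|\le3\delta/2$. The value of $R(x^\rho)-R(x^{mh})$ at $t_i$ is $T_i(f)$, where

$$T_i(g)=g(z_i)-g(y_i)-g'(z_i)\bigl(z_i-v(t_i)\bigr)+g'(y_i)\bigl(y_i-v(t_i)\bigr).$$

By the mean value theorem,

$$|T_i(g)|\le\bigl(z_i-v(t_i)\bigr)\operatorname{osc}_{I_i}g'\le C\rho\operatorname{osc}_{I_i}g'.\tag{18}$$

*Step 4: proof of* (a). We split $f$ into $g_j$, $f_{j-1}$ and the later terms.

Suppose that the cell $[t_{i+m},t_{i+m+1}]$ is active, with image $[b,b+\ell]$. Then $\eta(t_i)=1$, $y_i=b$ and $z_i=b+\theta\ell$. Since $z_i-v(t_i)\ge\max\{\theta\ell,\rho/24\}$,

$$T_i(g_j)=-(\theta\ell)^{1+p}+(1+p)(\theta\ell)^p\bigl(z_i-v(t_i)\bigr)\ge k\rho\delta^p.$$

For every other $i$ we have $T_i(g_j)=0$. Indeed, $I_i$ lies below $v(\frac16)$ if $t_i<\frac18$, above $v(\frac14)$ if $t_i>\frac14$, and in the image of an inactive cell otherwise. By (14) and (15), at most $C(\#V_j)h^{-1/2}\le C\varepsilon/h$ cells in $[\frac16,\frac14]$ are inactive. For small $\varepsilon$ there are thus at least $1/(20h)$ active cells, and

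$$h\sum_it_i(1-t_i)T_i(g_j)\ge k\rho\delta^p.$$

Next, at most $C\varepsilon/h$ of the points $y_i$ lie within $\sqrt h$ of $V_j$, since these points are at least $h/48$ apart. For such points Step 2 gives $\operatorname{osc}_{I_i}f_{j-1}'\le C\delta^p$. For the others (17) applies. By (18),

$$h\sum_i|T_i(f_{j-1})|\le C\varepsilon\rho\delta^p.$$

Finally, let $l>j$. If $\theta=\frac12$, then $\sqrt{h_l}\le h=2\delta$. If $m=0$, then $y_i\in V_l$, so $g_l'$ vanishes on $I_i$ unless $\sqrt{h_l}\le|I_i|\le2\delta$. In both cases (16) gives $\operatorname{osc}_{I_i}g_l'\le Ch_l^{p/2}\delta^p$. By (15) and (18),

$$h\sum_i\sum_{l>j}|T_i(g_l)|\le C\varepsilon\rho\delta^p.$$

Together these estimates give

$$\int t(1-t)\bigl(R(x^\rho)-R(x^{mh})\bigr)\,d\nu_h\ge(k-C\varepsilon)\rho\delta^p.$$

Fix $\varepsilon$ small enough for the earlier steps and so that $C\varepsilon\le k/2$. Then (8) proves (a) for at least one of the two starting points.

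*Step 5: proof of* (b). Let $b=v(t_i)$ and $y\downarrow0$. For $l>j$, $g_l'(b+y)$ vanishes unless $h_l\le y^2$, so these terms sum to $O(y^{2p})$. For $l\le j$, either $g_l(b+y)=-y^{1+p}$ for small $y\ge0$, or $g_l$ is of class $C^2$ near $b$. Hence

$$f'(b+y)=f'(b)-(1+p)n_iy^p+o(y^p),$$

with integers $n_i\ge0$ which are not all zero.

The matrix $B=h^{-2}H-\operatorname{diag}f'(v(t_i))$ is positive definite, since $h^{-2}H\ge8I$. It is irreducible and has nonpositive off-diagonal entries, so all entries of $B^{-1}$ are positive. Let $2\alpha$ be the ratio of the smallest of them to the largest. By (7), one Newton step takes a small positive nodal error $e$ to

$$pB^{-1}\bigl(n_ie_i^{1+p}\bigr)_i+o\bigl(|e|_\infty^{1+p}\bigr).$$

On the cone $\min_ie_i\ge\alpha|e|_\infty$, the leading term has norm comparable to $|e|_\infty^{1+p}$, and its smallest component is at least $2\alpha$ times its largest. So every sufficiently small nonzero error in this cone stays in the cone and decreases as asserted. ∎

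Since $\omega_0(r)\le Cr^{1+p}$, Theorems 2(b) and 3(a) together show that $\omega_h$ is optimal up to a constant factor, both for $r\le h$ and for $r\ge h$.

**Remark.** Let $p>0$ and $q=\min\{2,p+3/2\}$. While $\mu(r)\ge h^p$, we have $\omega_h(r)\le2\omega_0(r)$. Afterwards each step multiplies the error by at most $Ch^p$. So, from the ball of Theorem 1, an accuracy equal to any fixed power of $h$ is reached in at most

$$\frac{\log\log(1/h)}{\log q}+O(1)$$

steps. The rate $r^{1+p}$ gives this bound with $\log(1+p)$ in place of $\log q$.

## 4. APPLICATIONS

**Example 1.** Take $f(y)=|y|^{1+p}$ with $0<p<1$. For $x\ge0$, (1) is then the differential equation of [2].

Its positive solution $u$ is regular. Indeed, $z=2u/p+tu'$ solves the linearised equation, with $z(0)=0$ and $z(1)=u'(1)\ne0$. Every $x$ near $u$ in $E$ satisfies $x\ge kt(1-t)$, and every $w\in E$ satisfies $|w|\le2t(1-t)\|w\|$. Thus $|f''(x)w|\le C\|w\|$, and $F_h'$ is Lipschitz near $u$, uniformly in $h$. Convergence to this solution is therefore quadratic for every $p$.

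The zero solution behaves differently. Replacing $x$ by $-x$, we may take $f(y)=-|y|^{1+p}$. Start from a small $x_0\ge0$ with $x_0\not\equiv0$. Then $R(x_n)=px_n^{1+p}$, and the argument for (13) gives

$$|x_{n+1}|_\infty\ge k|x_n|_\infty^{1+p},\qquad n\ge1.$$

Here the rate of [2] is exact, so the assumption $u\not\equiv0$ in Theorem 1 cannot be dropped. Translation by $t(1-t)$ gives the same errors for $x''+2-|x-t(1-t)|^{1+p}=0$. Hence $f$ cannot in general be allowed to depend on $t$.

**Example 2.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, and let $f$ satisfy (2). Let $u\in C^2(\overline\Omega)$ solve

$$\Delta u+f(u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$

Assume that the linearised problem has only the zero solution, and that $f(u)\ne0$ at every critical point of $u$ in $\overline\Omega$. The latter holds, for instance, if $f>0$. We claim that (11) holds with the rate $\omega_0$ in the norm of $W_0^{1,\gamma}(\Omega)$, for each $d<\gamma<\infty$.

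This space embeds compactly in $C(\overline\Omega)$, and we scale its norm so that $|x|_\infty\le\|x\|$. The operator $-\Delta$ maps it isomorphically onto the dual of $W_0^{1,\gamma'}(\Omega)$, where $\gamma'$ is the conjugate exponent. So $F(x)=x-(-\Delta)^{-1}f(x)$ is continuously differentiable, and $F'(u)$ is invertible. By the proof of Theorem 1, it suffices to establish the analogue of Lemma 2:

$$\Bigl|\int_\Omega\bigl(f'(u+e)-f'(u)\bigr)z\zeta\Bigr|\le C\mu(r)\qquad\text{for }\|e\|\le r\le1,\ \ \|z\|\le1,\ \ \|\zeta\|_{W_0^{1,\gamma'}}\le1.$$

Extend $u$ to a $C^2$ function on $\mathbb R^d$, and extend $e$, $z$, $\zeta$ by zero. At a critical point of $u$ in $\overline\Omega$ we have $\Delta u\ne0$. Hence $\overline\Omega$ is covered by finitely many small open cubes, on each of which some $\partial_iu$ or some $\partial_i^2u$ is bounded away from zero.

Take a smooth partition of unity subordinate to this cover. For one of its members $\xi$, put $w=\xi z\zeta$. On almost every segment of the cube in the direction $i$, both $e$ and $w$ are absolutely continuous, and $\max|w|\le\int|\partial_iw|$. By Lemma 1, Fubini's theorem and Hölder's inequality, this cube contributes at most

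$$C\mu(r)\bigl(\|\partial_iw\|_{L^1}+r^{-1}\|w\,\partial_ie\|_{L^1}\bigr)\le C\mu(r).$$

Summing over the cubes proves the claim. Under the stated assumptions, Newton's method therefore has local order at least $3/2$ in every dimension when $f\in C^1$, and it converges quadratically when $p>1/2$. We have proved sharpness only in dimension one.

## REFERENCES

[1] E.L. Allgower, K. Böhmer, F.A. Potra and W.C. Rheinboldt, 'A mesh-independence principle for operator equations and their discretizations', *SIAM J. Numer. Anal.* **23** (1986), 160–169.

[2] I.K. Argyros, 'On Newton's method and nondiscrete mathematical induction', *Bull. Austral. Math. Soc.* **38** (1988), 131–140.

[3] M. Brokate and F. Colonius, 'Linearizing equations with state-dependent delays', *Appl. Math. Optim.* **21** (1990), 45–52.

[4] F. Cianciaruso and E. De Pascale, 'Newton–Kantorovich approximations when the derivative is Hölderian: old and new results', *Numer. Funct. Anal. Optim.* **24** (2003), 713–723.

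[5] E. De Pascale and P.P. Zabreiko, 'Convergence of the Newton–Kantorovich method under Vertgeim conditions: a new improvement', *Z. Anal. Anwend.* **17** (1998), 271–280.

[6] O.P. Ferreira, 'Local convergence of Newton's method under majorant condition', arXiv:1002.4534 (2010).

[7] F. Hartung and J. Turi, 'On differentiability of solutions with respect to parameters in state-dependent delay equations', *J. Differential Equations* **135** (1997), 192–237.

[8] M.A. Hernández, 'The Newton method for operators with Hölder continuous first derivative', *J. Optim. Theory Appl.* **109** (2001), 631–648.

[9] H.B. Keller, 'Newton's method under mild differentiability conditions', *J. Comput. System Sci.* **4** (1970), 15–28.

[10] F.A. Potra and V. Pták, 'Sharp error bounds for Newton's process', *Numer. Math.* **34** (1980), 63–72.

[11] R. Schaaf, *Global Solution Branches of Two Point Boundary Value Problems*, Lecture Notes in Mathematics 1458 (Springer, Berlin, 1990).

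[12] M. Ulbrich, 'Semismooth Newton methods for operator equations in function spaces', *SIAM J. Optim.* **13** (2003), 805–841.
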